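# A FIXED POINT PROOF OF PONTRYAGIN'S PRINCIPLE FOR STATE-CONSTRAINED BOUNDARY CONTROL OF SEMILINEAR PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Casas's minimum principle for semilinear parabolic equations controlled through the conormal boundary condition. The domain is Lipschitz, the coefficients are bounded and measurable, and the nonlinearities are $C^1$ in the state with bounds uniform in the control. The state is subject to finitely many smooth equalities and to a smooth inclusion in a convex set with nonempty interior. The equation is linearized only at the optimal pair. One application of Schauder's theorem solves the state equation and the equality constraints together, and one separation gives the multipliers. The same argument yields the qualified principle for strongly stable problems without equality constraints. The minimum condition is obtained in integral form, and pointwise under either of Casas's two continuity hypotheses.

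**Key words.** Pontryagin principle, boundary control, semilinear parabolic equations, state constraints, chattering controls, Schauder's theorem

**AMS subject classifications.** 49K20, 35K20

## 1. Introduction

Casas [4] proved Pontryagin's principle for boundary control problems of semilinear parabolic equations with general state constraints and no convexity in the control. He penalizes the constraints, finds approximate minimizers by Ekeland's principle, and perturbs them on sets spread over the lateral boundary. An optimality system is derived at each approximate minimizer and then passed to the limit. Such distributed perturbations go back to Li, Yao, and Yong; see Li and Yong [11] and, for parabolic equations, Hu and Yong [9]. Raymond and Zidani [16] and Casas, Raymond, and Zidani [5] extended the scheme to unbounded controls and mixed constraints. Frankowska, Marchini, and Mazzola [7] gave a simple proof of a maximum principle in a semigroup setting, but under inward pointing conditions that are not assumed in [4].

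For ordinary differential equations there is an older route: separate two convex sets, and show by a fixed point theorem that separation cannot fail. It appears in Pontryagin et al. [15] and was developed, with rapidly switching controls, by Gamkrelidze [8], Neustadt [13], and Warga [18]. Sussmann [17] used chattering variations for state constraints. The works closest in method to ours are those of Avakov and Magaril-Il'yaev, who use mixtures of controls [1] and an inverse function lemma derived from Schauder's theorem [2]. Chattering, separation, and the use of a fixed point theorem are all taken from this tradition.

Our contribution is a form of that argument which proves the weak and strong principles of [4] in full. We switch the control in time only. We then treat the perturbed state and the switching proportions as a single unknown. After rescaling, the map whose fixed point is sought converges uniformly to an affine map with values in the interior of its domain, so Schauder's theorem applies at once.

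Several parts of the proof by penalization then disappear. We never study the control-to-state map, so we need no global existence theorem, a priori bound, or continuity result for the nonlinear equation. There is no metric on the controls, no renorming of the constraint space, and no geometric construction on the boundary. Only one adjoint equation occurs, and the multipliers are nonzero by construction. The weak and strong principles differ only in the choice of an open convex set. From parabolic theory we quote Lions's theorem on linear equations and the interior De Giorgi–Nash–Moser estimate; the proof in [4] also relies on estimates of this kind. No result of [4] is used.

Section 2 describes the problem, and sections 3 and 4 state the two principles. Section 5 treats the state equation near the optimal pair, and section 6 the adjoint equation. The principles are proved in section 7.

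## 2. The control problem

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded open set with Lipschitz boundary $\Gamma$, and let $0<T<\infty$. Write $\Omega_T=\Omega\times(0,T)$ and $\Sigma_T=\Gamma\times(0,T)$. The product of surface measure and Lebesgue measure on $\Sigma_T$ is denoted by $m$. We usually omit the arguments $(x,t)$ and the measures in integrals. The state space is
$$Y=C(\bar\Omega_T)\cap L^2(0,T;H^1(\Omega)),$$
with the sum of the two norms. The state equation is
$$
\partial_ty+Ay+a_0(y)=0\ \text{ in }\Omega_T,\qquad \partial_{\nu_A}y=f(y,u)\ \text{ on }\Sigma_T,\qquad y(0)=y_0\ \text{ in }\Omega. \tag{2.1}
$$
The operator $A$ and its conormal derivative are those associated with the form
$$
\mathbf a(y,\phi)=\int_{\Omega_T}\Big\{\sum_{i,j}a_{ij}\,\partial_iy\,\partial_j\phi+\sum_j\big(b_j\,y\,\partial_j\phi+d_j\,\partial_jy\,\phi\big)+c\,y\,\phi\Big\}. \tag{2.2}
$$
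The control takes values in a metric space $\mathcal K$, and the cost is
$$J(y,u)=\int_{\Omega_T}L(y)+\int_{\Sigma_T}l(y,u).$$
The following hypotheses hold throughout.

**(H1)** The coefficients $a_{ij},b_j,d_j,c$ belong to $L^\infty(\Omega_T)$, and $\sum a_{ij}\xi_i\xi_j\ge\Lambda|\xi|^2$ a.e. for all $\xi\in\mathbb R^n$, with $\Lambda>0$. Also $y_0\in C(\bar\Omega)$.

**(H2)** The functions $a_0,L:\Omega_T\times\mathbb R\to\mathbb R$ and $f,l:\Sigma_T\times\mathbb R\times\mathcal K\to\mathbb R$ are $C^1$ in $y$. The first two are measurable in $(x,t)$, and $a_0(\cdot,0)\in L^1(\Omega_T)$. For every $M>0$ there are $C_M>0$, $\psi_{dM}\in L^1(\Omega_T)$, and $\psi_{bM}\in L^1(\Sigma_T)$ such that, for $|y|\le M$ and all $u\in\mathcal K$,
$$|\partial_ya_0|\le C_M,\qquad |f|+|\partial_yf|\le C_M,\qquad |L|+|\partial_yL|\le\psi_{dM},\qquad |l|+|\partial_yl|\le\psi_{bM}.$$

**(H3)** $Z$ is a Banach space and $Q\subset Z$ is closed and convex with nonempty interior. The maps $G:Y\to Z$ and $F:Y\to\mathbb R^s$ are $C^1$. The case $s=0$, with no equality constraints, is allowed.

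The set $\mathcal U$ of controls consists of the measurable $u:\Sigma_T\to\mathcal K$ for which $f(\cdot,y,u(\cdot))$ and $l(\cdot,y,u(\cdot))$ are measurable for every $y\in\mathbb R$. Splicing finitely many controls along measurable sets gives a control. A *process* is a pair $(y,u)\in Y\times\mathcal U$ that solves (2.1) weakly, that is,
$$-\int_{\Omega_T}y\,\partial_t\phi+\mathbf a(y,\phi)+\int_{\Omega_T}a_0(y)\phi=\int_{\Sigma_T}f(y,u)\phi+\int_\Omega y_0\,\phi(0)$$
for all $\phi\in C^1(\bar\Omega_T)$ with $\phi(T)=0$. We consider the problem
$$
\text{minimize } J(y,u)\ \text{ over the processes with } G(y)\in Q,\ F(y)=0. \tag{P}
$$

*Remark 2.1.* The hypotheses of [4] imply (H1)–(H3). They also include the separability of $Z$, and conditions on $a_0$ and $f$ which guarantee that every control has a state. We need neither. A control has at most one state, since the difference of two states solves a linear problem with bounded coefficients and zero data. Under the hypotheses of [4], (P) is therefore exactly the problem studied there.

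## 3. The weak principle

The Hamiltonian is
$$H_\alpha(x,t,y,u,\varphi)=\alpha\, l(x,t,y,u)+\varphi\, f(x,t,y,u).$$

**THEOREM 3.1** (Casas [4, Theorem 3.1]). *Assume* (H1)–(H3) *and let $(\bar y,\bar u)$ solve* (P). *Then there are $\bar\alpha\ge0$, $\bar\mu\in Z'$, and $\bar\lambda\in\mathbb R^s$, not all zero, and a function $\bar\varphi$ with*
$$
\bar\varphi\in L^r(0,T;W^{1,p}(\Omega))\quad\text{for all } r,p\in[1,2)\ \text{ with }\ \frac2r+\frac np>n+1, \tag{3.1}
$$
*such that, with $\xi=DG(\bar y)^*\bar\mu+DF(\bar y)^*\bar\lambda\in Y'$,*
$$
\begin{cases}
-\partial_t\bar\varphi+A^*\bar\varphi+\partial_ya_0(\bar y)\bar\varphi=\bar\alpha\,\partial_yL(\bar y)+\xi|_{\Omega_T}&\text{in }\Omega_T,\\
\partial_{\nu_{A^*}}\bar\varphi=\partial_yf(\bar y,\bar u)\bar\varphi+\bar\alpha\,\partial_yl(\bar y,\bar u)+\xi|_{\Sigma_T}&\text{on }\Sigma_T,\\
\bar\varphi(T)=\xi|_{\bar\Omega\times\{T\}}&\text{in }\bar\Omega,
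\end{cases} \tag{3.2}
$$
$$
\langle\bar\mu,\zeta-G(\bar y)\rangle\le0\qquad\forall\zeta\in Q, \tag{3.3}
$$
$$
\int_{\Sigma_T}H_{\bar\alpha}(\bar y,\bar u,\bar\varphi)=\min_{v\in\mathcal U}\int_{\Sigma_T}H_{\bar\alpha}(\bar y,v,\bar\varphi). \tag{3.4}
$$
*Suppose in addition that one of the following holds.*

(A1) *$\mathcal K$ is separable, and $f$ and $l$ are measurable in $(x,t)$ and continuous in $u$.*

(A2) *There is a set $\Sigma_T^0\subset\Sigma_T$ of full measure on which $(f,l)(\cdot,y,u)$ is continuous for every $(y,u)\in\mathbb R\times\mathcal K$.*

*Then*
$$
H_{\bar\alpha}(\bar y,\bar u,\bar\varphi)=\min_{v\in\mathcal K}H_{\bar\alpha}(\bar y,v,\bar\varphi)\qquad\text{a.e. on }\Sigma_T. \tag{3.5}
$$

To explain the meaning of (3.2), we introduce
$$
J'z=\int_{\Omega_T}\partial_yL(\bar y)z+\int_{\Sigma_T}\partial_yl(\bar y,\bar u)z,
$$
$$
B(z,\phi)=\mathbf a(z,\phi)+\int_{\Omega_T}\partial_ya_0(\bar y)z\phi-\int_{\Sigma_T}\partial_yf(\bar y,\bar u)z\phi,
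$$
and the linearized problem
$$
\partial_tz+Az+\partial_ya_0(\bar y)z=g,\qquad \partial_{\nu_A}z=\partial_yf(\bar y,\bar u)z+h,\qquad z(0)=0. \tag{3.6}
$$
Put $\ell=\bar\alpha J'+\xi\in Y'$. Then (3.2) means that
$$
\int_{\Omega_T}\partial_tz\,\bar\varphi+B(z,\bar\varphi)=\ell(z)\qquad\text{for all } z\in C^1(\bar\Omega_T)\text{ with }z(0)=0, \tag{3.7}
$$
$$
\int_{\Omega_T}g\bar\varphi+\int_{\Sigma_T}h\bar\varphi=\ell(z)\qquad\text{whenever $g,h$ are bounded and $z\in Y$ solves (3.6).} \tag{3.8}
$$
These are the weak formulation and the transposition identity of [4, (6.2) and (6.6)], written for (3.2).

*Remark 3.2.* The measurability in (A1) is tacit in [4], where constant values are inserted into admissible controls. It cannot be omitted. Take $A=-\Delta$, $a_0=L=0$, $y_0=0$, $\mathcal K=[0,1]$, $Q=Z$, $F(y)=\int_{\Omega_T}y$, and $f=l=u\vartheta$, where $\vartheta=\pm1$ is not measurable on any set of positive measure. Every control then vanishes a.e., $\bar\mu=0$, and $\bar\varphi=\bar\lambda(T-t)$. Condition (3.5) would give $\vartheta\cdot(\bar\alpha+\bar\lambda(T-t))\ge0$ a.e., which forces $\bar\alpha=\bar\lambda=0$.

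## 4. The strong principle

Let $s=0$. For $\delta\ge0$, denote by $(\mathrm P_\delta)$ the problem (P) with $Q$ replaced by $Q_\delta=Q+\bar B_\delta(0)$. The following notion is taken from Bonnans and Casas [3] and from [4].

**DEFINITION 4.1.** *Problem $(\mathrm P_\delta)$ is strongly stable if there are $\epsilon,C_0>0$ such that*
$$
\inf(\mathrm P_\delta)-\inf(\mathrm P_{\delta+\eta})\le C_0\,\eta\qquad\forall\eta\in[0,\epsilon]. \tag{4.1}
$$

**THEOREM 4.2** (Casas [4, Theorem 4.3]). *Assume* (H1)–(H3) *with $s=0$. If $(\mathrm P_\delta)$ is strongly stable and $(\bar y,\bar u)$ solves it, then the conclusions of Theorem 3.1 hold with $Q_\delta$ in place of $Q$ and with $\bar\alpha=1$.*

The proof also gives $\|\bar\mu\|_{Z'}\le C_0$.

## 5. The state equation near a given process

Fix a process $(\bar y,\bar u)$ and write $\bar J=J(\bar y,\bar u)$. The trace inequality $\|v\|^2_{L^2(\Gamma)}\le\varepsilon\|\nabla v\|^2_{L^2(\Omega)}+C_\varepsilon\|v\|^2_{L^2(\Omega)}$ shows that $B$ satisfies Gårding's inequality at a.e. time, with uniform constants. Lions's theorem [12, Chap. III, §1] therefore applies. For every $\mathbf g\in L^2(0,T;H^1(\Omega)')$ there is a unique $z=S\mathbf g\in L^2(0,T;H^1(\Omega))$ with $\partial_tz\in L^2(0,T;H^1(\Omega)')$, $z(0)=0$, and
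$$\langle\partial_tz,\phi\rangle+B(z,\phi)=\langle\mathbf g,\phi\rangle\qquad\forall\phi\in L^2(0,T;H^1(\Omega)).$$
The operator $S$ is bounded, and $z\in C([0,T];L^2(\Omega))$. Taking $\phi=z$ gives
$$
\|z\|^2_{L^2(0,T;H^1(\Omega))}\le C\big(|\langle\mathbf g,z\rangle|+\|z\|^2_{L^2(\Omega_T)}\big). \tag{5.1}
$$

Call $(r,p)$ *admissible* if $1<r,p<2$ and $2/r+n/p>n+1$. In terms of the conjugate exponents, the last condition reads $2/r'+n/p'<1$. The space $V=L^r(0,T;W^{1,p}(\Omega))$ is reflexive, and $V'\subset L^2(0,T;H^1(\Omega)')$. We identify $(g,h)\in L^\infty(\Omega_T)\times L^\infty(\Sigma_T)$ with the element $\phi\mapsto\int_{\Omega_T}g\phi+\int_{\Sigma_T}h\phi$ of $V'$. Thus $S(g,h)$ is the solution of (3.6).

We quote the interior De Giorgi–Nash–Moser estimate.

**THEOREM 5.1** (see [10, Chap. III, §§8 and 10]). *Let $D'\Subset D$ be open cubes in $\mathbb R^n$, and let $(r,p)$ be admissible. Let $\tilde A$ be an operator of the form* (2.2) *on $D\times(-1,T)$ with coefficients as in* (H1). *There are $\beta\in(0,1)$ and $C>0$ such that every weak solution $z\in C([-1,T];L^2(D))\cap L^2(-1,T;H^1(D))$ of $\partial_tz+\tilde Az=g_0-\sum_j\partial_jg_j$ satisfies*
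$$\|z\|_{C^\beta(\bar D'\times[0,T])}\le C\Big(\|z\|_{L^2(D\times(-1,T))}+\sum_{j=0}^n\|g_j\|_{L^{r'}(-1,T;L^{p'}(D))}\Big).$$

The passage to the boundary is standard. For the reflection, compare Nittka [14]; for trading a Robin term for first-order terms, compare Daners [6].

**LEMMA 5.2.** (a) *For admissible $(r,p)$, the operator $S$ is bounded from $V'$ into $Y\cap C^\beta(\bar\Omega_T)$ for some $\beta>0$.*

(b) *On $L^\infty(\Omega_T)\times L^\infty(\Sigma_T)$, the operator $S$ maps weak\* convergent sequences to norm convergent sequences in $Y$. In particular, it maps bounded sets to relatively compact sets.*

*Proof.* (a) By the Hahn–Banach theorem, $\langle\mathbf g,\phi\rangle=\int_{\Omega_T}(g_0\phi+\sum_jg_j\partial_j\phi)$, where the norms of the $g_j$ in $L^{r'}(0,T;L^{p'}(\Omega))$ are at most $C\|\mathbf g\|_{V'}$. Extend $z=S\mathbf g$ and the $g_j$ by zero to $t<0$, and extend the coefficients by those of $-\Delta$. Since $z(0)=0$, the equation holds on $(-1,T)$, and Theorem 5.1 applies near each point of $\Omega$.

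Near a point of $\Gamma$ we have $\Omega=\{x_n>\gamma(x')\}$ in suitable coordinates, with $\gamma$ Lipschitz. The map $x\mapsto(x',x_n-\gamma(x'))$ is bi-Lipschitz with Jacobian one, so it preserves the structure of the equation. For test functions supported in the chart, the boundary term of $B$ becomes
$$-\iint_{\{x_n=0\}}\kappa\, z\phi=\iint_{\{x_n>0\}}\kappa\,(\partial_nz\,\phi+z\,\partial_n\phi),$$
with $\kappa=\kappa(x',t)$ bounded. It can therefore be absorbed into $b_n$ and $d_n$. Now reflect $z$ evenly in $x_n$. Reflect the coefficients and the $g_j$ as well, changing the sign once for each index equal to $n$. Testing the original equation with $\phi(x',x_n,t)+\phi(x',-x_n,t)$ shows that the extension is a weak solution in a full cube. So Theorem 5.1 applies here too. A finite covering of $\bar\Omega$, together with $\|z\|_{L^2(0,T;H^1(\Omega))}\le C\|\mathbf g\|_{V'}$, proves (a).

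(b) Let $(g_k,h_k)\to0$ weakly\*. This sequence tends to zero weakly in $V'$. By (a), the functions $z_k=S(g_k,h_k)$ are equicontinuous and tend to zero pointwise, hence uniformly. Since $|\langle(g_k,h_k),z_k\rangle|\le C\|z_k\|_\infty$, (5.1) gives $z_k\to0$ in $Y$. The last assertion follows because bounded sequences in $L^\infty$ have weak\* convergent subsequences. $\square$

For $v\in\mathcal U$ define
$$
h_v=f(\bar y,v)-f(\bar y,\bar u),\qquad z_v=S(0,h_v),\qquad q_v=\int_{\Sigma_T}\big[l(\bar y,v)-l(\bar y,\bar u)\big]. \tag{5.2}
$$
The next result rewrites the state equation for a switching control as a fixed point equation, without solving it.

**PROPOSITION 5.3.** *Let $v_1,\dots,v_N\in\mathcal U$. Let $\Theta=\{\theta\in[0,1]^N:\sum\theta_j=1\}$, and let $\mathcal B$ be the closed ball of radius $R$ about $0$ in $Y$. For each $\rho\in(0,1)$ there are controls $u_{\rho,\theta}$, $\theta\in\Theta$, and a continuous map $\Psi_\rho:\mathcal B\times\Theta\to Y$ with relatively compact range, with the following properties.*

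(i) *If $z=\Psi_\rho(z,\theta)$, then $(\bar y+\rho z,u_{\rho,\theta})$ is a process.*

(ii) *As $\rho\to0$, uniformly on $\mathcal B\times\Theta$,*
$$
\Psi_\rho(z,\theta)=\sum_j\theta_jz_{v_j}+o(1)\quad\text{in }Y, \tag{5.3}
$$
$$
J(\bar y+\rho z,u_{\rho,\theta})=\bar J+\rho\Big(J'z+\sum_j\theta_jq_{v_j}+o(1)\Big). \tag{5.4}
$$

*Proof. Step 1. The controls.* Fix $\rho$ and divide $(0,T)$ into $k$ equal intervals. In each of them use $v_1,\dots,v_N$ in turn, for the fractions $\rho\theta_1,\dots,\rho\theta_N$ of its length, and use $\bar u$ for the remaining time. Call this control $u$, and let $\chi_j(t)$ be the indicator function of the times allotted to $v_j$. Then $u=\bar u$ outside a set $E$ that does not depend on $\theta$ and has measure $\rho\,m(\Sigma_T)$. Moreover,
$$z_u-\rho\sum_j\theta_jz_{v_j}=\sum_jS\big(0,(\chi_j-\rho\theta_j)h_{v_j}\big),$$
$$q_u-\rho\sum_j\theta_jq_{v_j}=\sum_j\int_{\Sigma_T}(\chi_j-\rho\theta_j)\big[l(\bar y,v_j)-l(\bar y,\bar u)\big].$$

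The function $\chi_j-\rho\theta_j$ is bounded by $1$, and its integral over any time interval is at most $2T/k$ in absolute value. Products of an element of $L^1(\Gamma)$ with the indicator function of an interval span a dense subspace of $L^1(\Sigma_T)$. Hence $\chi_j-\rho\theta_j\to0$ weakly\* in $L^\infty(\Sigma_T)$ as $k\to\infty$, even if $\theta$ varies with $k$. By Lemma 5.2(b), both differences above tend to zero uniformly in $\theta$. We fix $k=k(\rho)$ so that
$$
\Big\|z_u-\rho\sum_j\theta_jz_{v_j}\Big\|_Y+\Big|q_u-\rho\sum_j\theta_jq_{v_j}\Big|\le\rho^2\qquad\forall\theta\in\Theta, \tag{5.5}
$$
and write $u_{\rho,\theta}$ and $E_\rho$ for the resulting $u$ and $E$.

*Step 2. The map.* For $z\in\mathcal B$ and $u=u_{\rho,\theta}$, set
$$\omega_d=-z\int_0^1\big[\partial_ya_0(\bar y+\tau\rho z)-\partial_ya_0(\bar y)\big]d\tau,$$
$$\omega_b=z\int_0^1\big[\partial_yf(\bar y+\tau\rho z,u)-\partial_yf(\bar y,\bar u)\big]d\tau,$$
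and
$$\Psi_\rho(z,\theta)=S(\omega_d,\ \omega_b+\rho^{-1}h_u)=\rho^{-1}z_u+S(\omega_d,\omega_b).$$
These definitions give
$$a_0(\bar y+\rho z)-a_0(\bar y)=\rho\big[\partial_ya_0(\bar y)z-\omega_d\big],$$
$$f(\bar y+\rho z,u)-f(\bar y,\bar u)=\rho\big[\partial_yf(\bar y,\bar u)z+\omega_b+\rho^{-1}h_u\big].$$
If $z=\Psi_\rho(z,\theta)$, multiply the equation for $z$ by $\rho$ and add the equation for $\bar y$. This proves (i).

Let $M=\|\bar y\|_\infty+R$. Then $|\omega_d|,|\omega_b|\le2RC_M$ and $|h_u|\le2C_M$. So for fixed $\rho$ the data in $\Psi_\rho$ are bounded. They converge a.e. whenever $(z,\theta)$ converges, because the switching times depend continuously on $\theta$. By Lemma 5.2(b), $\Psi_\rho$ is continuous and has relatively compact range.

*Step 3. The expansions.* Let $\rho\to0$ along a sequence, with $(z,\theta)$ varying arbitrarily in $\mathcal B\times\Theta$. Then $\rho z\to0$ uniformly. Since $u=\bar u$ off $E_\rho$, the functions $\omega_d$ and $\omega_b\mathbf 1_{\Sigma_T\setminus E_\rho}$ tend to zero a.e. Also $m(E_\rho)\to0$. Thus $(\omega_d,\omega_b)\to0$ weakly\*, and $S(\omega_d,\omega_b)\to0$ in $Y$. Together with (5.5), this proves (5.3).

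The quantity $\rho^{-1}[J(\bar y+\rho z,u)-J(\bar y,u)]-J'z$ is the sum of the integrals of the same two remainders, formed with $-L$ and $l$ in place of $a_0$ and $f$. These remainders are dominated by $2R\psi_{dM}$ and $2R\psi_{bM}$. Their integrals tend to zero by dominated convergence and because $\int_{E_\rho}\psi_{bM}\to0$. Since $J(\bar y,u)=\bar J+q_u$, (5.5) gives (5.4). $\square$

## 6. The adjoint equation

As in [4], the adjoint state is obtained by transposition. Here no approximation of the data is needed.

**LEMMA 6.1.** *For every $\ell\in Y'$ there is a unique function $\bar\varphi$ satisfying* (3.1), (3.7), *and* (3.8).

*Proof.* Let $(r,p)$ be admissible. By Lemma 5.2(a), $\ell\circ S\in V''=V$. Hence there is $\bar\varphi\in V$ with
$$\langle\mathbf g,\bar\varphi\rangle=\ell(S\mathbf g)\qquad\forall\mathbf g\in V'.$$
The choice $\mathbf g=(g,h)$ gives (3.8). If $z\in C^1(\bar\Omega_T)$ and $z(0)=0$, the functional $\mathbf g:\phi\mapsto\int_{\Omega_T}\partial_tz\,\phi+B(z,\phi)$ belongs to $V'$, and $S\mathbf g=z$. This gives (3.7).

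Identity (3.8) with $h=0$ determines $\bar\varphi$, which is therefore unique and independent of $(r,p)$. Every pair in (3.1) becomes admissible after a small increase of both exponents, so (3.1) holds. $\square$

## 7. Proofs of the principles

Both theorems follow from one statement.

**PROPOSITION 7.1.** *Let $(\bar y,\bar u)$ be a process with $F(\bar y)=0$, and put $\bar w=(\bar J,G(\bar y))$. Let $\mathcal O\subset\mathbb R\times Z$ be an open convex set with $\bar w\in\overline{\mathcal O}$. Assume that no process satisfies*
$$
F(y)=0\quad\text{and}\quad\big(J(y,u),G(y)\big)\in\mathcal O. \tag{7.1}
$$
*Then there are a nonzero $(\bar\alpha,\bar\mu,\bar\lambda)\in\mathbb R\times Z'\times\mathbb R^s$ and a function $\bar\varphi$ satisfying* (3.1), (3.2), (3.4), *and*
$$
\bar\alpha(a-\bar J)+\langle\bar\mu,\zeta-G(\bar y)\rangle\le0\qquad\forall(a,\zeta)\in\overline{\mathcal O}. \tag{7.2}
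$$
*Under* (A1) *or* (A2), *condition* (3.5) *holds as well.*

*Proof.* With the notation (5.2), put
$$w_v=\big(J'z_v+q_v,\ DG(\bar y)z_v\big),\qquad e_v=DF(\bar y)z_v.$$
Both vanish for $v=\bar u$. Consider the convex set
$$\mathcal D=\operatorname{conv}\{(w_v,e_v):v\in\mathcal U\}+(\bar w-\mathcal O)\times\{0\}\ \subset\ (\mathbb R\times Z)\times\mathbb R^s.$$

*Step 1. The origin is not an interior point of $\mathcal D$.* Suppose that it is. Then $\{0\}\times\Delta\subset\mathcal D$ for some $s$-simplex $\Delta\subset\mathbb R^s$ with $0$ in its interior. Represent the vertices by the definition of $\mathcal D$, list the controls that occur as $v_1,\dots,v_N$, and interpolate the weights affinely. Since $\mathcal O$ is convex, we obtain an affine map $\theta:\Delta\to\Theta$ with
$$
\sum_j\theta_j(e)\,e_{v_j}=e,\qquad w(e):=\bar w+\sum_j\theta_j(e)\,w_{v_j}\in\mathcal O\qquad\forall e\in\Delta. \tag{7.3}
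$$
Apply Proposition 5.3 with $R>\max_j\|z_{v_j}\|_Y$, and define on $\mathcal B\times\Delta$
$$\Phi_\rho(z,e)=\big(\hat z,\ e-\rho^{-1}F(\bar y+\rho\hat z)\big),\qquad\text{where }\hat z=\Psi_\rho(z,\theta(e)).$$
By (5.3), (7.3), and $F(\bar y)=0$,
$$\Phi_\rho(z,e)=\Big(\sum_j\theta_j(e)z_{v_j},\ 0\Big)+o(1)$$
uniformly as $\rho\to0$. So for small $\rho$ the continuous map $\Phi_\rho$ sends the closed convex set $\mathcal B\times\Delta$ into a compact subset of itself. By Schauder's theorem it has a fixed point $(z,e)$.

The first component of the fixed point equation says that $(y,u)=(\bar y+\rho z,u_{\rho,\theta(e)})$ is a process. The second says that $F(y)=0$. Since $z=\sum_j\theta_j(e)z_{v_j}+o(1)$, formula (5.4) and the differentiability of $G$ give
$$\big(J(y,u),G(y)\big)=(1-\rho)\bar w+\rho\big(w(e)+o(1)\big).$$
The set $w(\Delta)$ is a compact subset of the open set $\mathcal O$, so $w(e)+o(1)\in\mathcal O$ for small $\rho$. As $\mathcal O$ is open and convex and $\bar w\in\overline{\mathcal O}$, the right-hand side lies in $\mathcal O$. Thus $(y,u)$ satisfies (7.1), a contradiction.

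*Step 2. Separation.* We claim that some nonzero continuous linear functional $(\bar\alpha,\bar\mu,\bar\lambda)$ is nonnegative on $\mathcal D$. If the vectors $e_v$ do not span $\mathbb R^s$, take $\bar\alpha=0$, $\bar\mu=0$, and $\bar\lambda\neq0$ orthogonal to all of them. Otherwise choose a basis $e_{v_1},\dots,e_{v_s}$ among them. The map
$$(\tau,w)\mapsto\Big(\sum_i\tau_iw_{v_i}+\bar w-w,\ \sum_i\tau_ie_{v_i}\Big)$$
is an affine homeomorphism of $\mathbb R^s\times(\mathbb R\times Z)$ onto $(\mathbb R\times Z)\times\mathbb R^s$. It carries the nonempty open set $\{\tau:\tau_i>0,\ \sum\tau_i<1\}\times\mathcal O$ into $\mathcal D$. So $\mathcal D$ has interior points, and the claim follows from Step 1 and the Hahn–Banach theorem.

In either case,
$$\big\langle(\bar\alpha,\bar\mu),\,w_v+\bar w-w\big\rangle+\bar\lambda\cdot e_v\ge0\qquad\forall v\in\mathcal U,\ \forall w\in\overline{\mathcal O}.$$
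Taking $v=\bar u$ gives (7.2). Let $\ell=\bar\alpha J'+DG(\bar y)^*\bar\mu+DF(\bar y)^*\bar\lambda$, and let $\bar\varphi$ be given by Lemma 6.1, so that (3.1) and (3.2) hold. Taking $w=\bar w$ and using (3.8), we obtain
$$0\le\bar\alpha q_v+\ell(z_v)=\bar\alpha q_v+\int_{\Sigma_T}h_v\bar\varphi=\int_{\Sigma_T}\big[H_{\bar\alpha}(\bar y,v,\bar\varphi)-H_{\bar\alpha}(\bar y,\bar u,\bar\varphi)\big].$$
This is (3.4).

*Step 3. The pointwise condition.* Under (A1) or (A2), every constant $v\in\mathcal K$ is a control. Apply (3.4) to the control that equals $v$ where $H_{\bar\alpha}(\bar y,v,\bar\varphi)<H_{\bar\alpha}(\bar y,\bar u,\bar\varphi)$ and equals $\bar u$ elsewhere. It follows that this strict inequality holds only on a null set, which may depend on $v$. The Hamiltonian is linear in $(f,l)$. Hence (3.5) follows once we find a countable $\mathcal K_0\subset\mathcal K$ such that, for a.e. $(x,t)$ and for $\eta=\bar y(x,t)$,
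$$
(f,l)(x,t,\eta,\mathcal K_0)\ \text{ is dense in }\ (f,l)(x,t,\eta,\mathcal K). \tag{7.4}
$$

Under (A1), any countable dense subset of $\mathcal K$ will do. Under (A2), fix $\eta\in\mathbb Q$ and a member $W$ of a countable base of $\mathbb R^2$. The sets
$$\{(x,t)\in\Sigma_T^0:(f,l)(x,t,\eta,v)\in W\},\qquad v\in\mathcal K,$$
are open in $\Sigma_T^0$. By Lindelöf's theorem, countably many of them have the same union as the whole family. Let $\mathcal K_0$ collect the corresponding $v$ over all pairs $(\eta,W)$. Then (7.4) holds for every $(x,t)\in\Sigma_T^0$ and every rational $\eta$. By (H2), for a.e. $(x,t)$ the map $(f,l)(x,t,\cdot,v)$ is locally Lipschitz, uniformly in $v$. So (7.4) extends to all real $\eta$ at those points. $\square$

*Proof of Theorem 3.1.* Take $\mathcal O=(-\infty,\bar J)\times\operatorname{int}Q$. Its closure is $(-\infty,\bar J]\times Q$, which contains $\bar w$. By optimality no process satisfies (7.1), so Proposition 7.1 applies. In (7.2), the choice $(a,\zeta)=(\bar J-1,G(\bar y))$ gives $\bar\alpha\ge0$, and the choice $a=\bar J$ gives (3.3). $\square$

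*Proof of Theorem 4.2.* Take the open convex set
$$\mathcal O=\big\{(a,\zeta):\ \operatorname{dist}(\zeta,Q_\delta)<\epsilon,\ \ a+C_0\operatorname{dist}(\zeta,Q_\delta)<\bar J\big\}.$$
Its closure contains $(-\infty,\bar J]\times Q_\delta$, and hence $\bar w$. Suppose that a process satisfies $(J(y,u),G(y))\in\mathcal O$. Choose $\eta$ with $\operatorname{dist}(G(y),Q_\delta)<\eta<\epsilon$ and $J(y,u)+C_0\eta<\bar J$. Then $G(y)\in Q_{\delta+\eta}$, so $\inf(\mathrm P_{\delta+\eta})<\inf(\mathrm P_\delta)-C_0\eta$. This contradicts (4.1).

Proposition 7.1 therefore applies. As before, (7.2) gives $\bar\alpha\ge0$ and (3.3) for $Q_\delta$. For $\|\zeta\|_Z<\epsilon$, the point $(\bar J-C_0\|\zeta\|_Z,\ G(\bar y)+\zeta)$ belongs to $\overline{\mathcal O}$. Inserting it in (7.2) yields $\|\bar\mu\|_{Z'}\le C_0\bar\alpha$. Since $(\bar\alpha,\bar\mu)\ne0$, we have $\bar\alpha>0$. Dividing $\bar\alpha$, $\bar\mu$, and $\bar\varphi$ by $\bar\alpha$ completes the proof. $\square$
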